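# LOCAL MINIMIZATION OF AVERAGED DISCONTINUOUS FUNCTIONS: DIMENSION-FREE MOLLIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to[0,1]$ be a Borel function known only through its values, and let $f_\theta$ be its average at scale $\theta$ by a product mollifier with one-dimensional density $\varphi$. We count the evaluations of $f$ needed to find a point at which $f_\theta$ is, in expectation, within $\varepsilon$ of its minimum over the Euclidean ball of radius $R\theta$ around that point, for fixed $R$. For compactly supported $\varphi$, this number is bounded independently of $n$ for every $\varepsilon$ if and only if $t\hat\varphi(t)\to0$ at infinity. In particular, the cost grows with the dimension after one Steklov averaging and stays bounded after two. For no compactly supported $\varphi$ is there a dimension-free bound polynomial in $1/\varepsilon$. For the gaussian mollifier, $O(\varepsilon^{-6})$ evaluations suffice in every dimension. If $R\ge1$ and the method may reduce the gaussian scale by a factor of at most two, the worst-case order over all dimensions is exactly $\varepsilon^{-4}$.

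**Keywords:** discontinuous functions, averaged functions, Steklov functions, local minimizers, evaluation complexity, maximal inequalities.

## 1. Introduction

The failure probability of a system, or the cost of a policy that switches at thresholds, may jump when the parameters change, and often it can only be simulated. Ermoliev, Norkin and Wets [**10**] proposed to minimize such a function $f$ through its averaged functions $f_\theta=f\star\psi_\theta$. They showed that this approximation is consistent with minimization when $f$ is strongly lower semicontinuous, whatever the mollifier. Their consistency theorem concerns minimizers of $f_\theta$. Their implementable procedures, like that of Gupal and Norkin [**12**], deliver stationary points. Two questions are left open: how much does it cost to find an actual local minimizer of $f_\theta$, and does the mollifier matter?

Later complexity bounds deal mainly with stationarity, and they grow with the dimension $n$. For Lipschitz functions see Nesterov and Spokoiny [**17**], Kornowski and Shamir [**13**], and, for second order conditions, Lei et al. [**14**]. Discontinuous functions are treated by Andrieu, Chopin, Fincato and Gerber [**1**], [**2**], and by Miasojedow and Zakrzewski [**15**]. The last paper gives finite-time stationarity bounds, polynomial in $n$, for bounded Borel functions and a compactly supported product kernel. The dimension is known to drop out under additional structure, such as a bound on the trace of the hessian; see Peng, Tang and Jia [**18**]. Closer in spirit to this paper, De, Mossel and Neeman [**7**] estimate inner products of gradients of gaussian averages with a number of evaluations independent of $n$, for the purpose of property testing.

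We look for a point that cannot be improved by more than $\varepsilon$ anywhere within distance $R\theta$. Smoothness alone does not make this affordable. Put smooth wells of radius $1/8$ at the points of a randomly shifted, periodic, maximal $1/2$-separated set. Every unit ball contains a well, yet the wells fill a fraction at most $2^{-n}$ of the space. The question is thus whether an *averaged* function can hide such wells.

For Borel functions with values in $[0,1]$, and product mollifiers built from a density $\varphi$ on the line, we prove the following. Errors are measured in expectation and $R$ is fixed.

* If $\varphi$ has compact support, the number of evaluations is bounded independently of $n$, for every $\varepsilon$, exactly when $t\hat\varphi(t)\to0$ (theorem 4.1). The Steklov kernel fails this test, and needs more than $n/8$ evaluations for large $n$ and some fixed $\varepsilon$. The twice repeated Steklov averaging of [**10**, remark 3.12] passes it.
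* If $\varphi$ has compact support, no dimension-free bound is polynomial in $1/\varepsilon$ (theorem 4.6).
* If $\varphi$ is gaussian, $O(\varepsilon^{-6})$ evaluations suffice in all dimensions. If $R\ge1$ and the scale may decrease by a factor of at most two, $O(\varepsilon^{-4})$ suffice, and this order is optimal in high dimension (theorem 5.1).

These statements concern $f_\theta$, not $f$. The radius $R\theta$ does not grow with $n$, whereas the mollifier spreads over distances of order $\theta\sqrt n$. Only evaluations are counted, not arithmetic. On the other hand, all our methods are descent methods: up to $\varepsilon$, the expected final value is no worse than the expected value at the (possibly random) starting point. They do not succeed by escaping to a high plateau.

Section 2 fixes the model. Section 3 proves a dimension-free maximal inequality for averaged functions. Section 4 treats compactly supported mollifiers, and section 5 the gaussian one.

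## 2. Local minimizers and their cost

Let $\varphi$ be a probability density on $\mathbb R$, with $\hat\varphi(t)=\int e^{-itz}\varphi(z)\,dz$. Let $Z\in\mathbb R^n$ have independent coordinates with density $\varphi$. The averaged functions of a Borel function $f:\mathbb R^n\to[0,1]$ are
$$f_\theta(x):=E\,f(x-\theta Z),\qquad\theta>0 .$$
They are continuous.

**2.1. Definition.** *For $R>0$, the gap at $(x,\theta)$ is*
$$\operatorname{gap}_R(x,\theta):=f_\theta(x)-\min_{|y-x|\le R\theta}f_\theta(y).$$

**2.2. Definition.** *A method with budget $N$ evaluates $f$ at no more than $N$ points, chosen adaptively and possibly at random, and then returns a point $x$. Given $\theta_0>0$, let $N_\varphi(n,R,\varepsilon)$ be the least budget of a method that achieves $E\operatorname{gap}_R(x,\theta_0)\le\varepsilon$ for every Borel $f:\mathbb R^n\to[0,1]$. Define $N^*_\varphi(n,R,\varepsilon)$ in the same way for methods that also return a scale $\theta\in[\theta_0/2,\theta_0]$ and achieve $E\operatorname{gap}_R(x,\theta)\le\varepsilon$.*

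Neither number depends on $\theta_0$, and $N_\varphi^*\le N_\varphi$. Throughout, $0<\varepsilon\le1$. In lower bounds we take $\theta_0=1$ and draw $f$ at random. By conditioning on the internal randomness of the method, it then suffices to consider deterministic methods.

The hard instances in our lower bounds are all *strongly lower semicontinuous* in the sense of [**10**]: they are lower semicontinuous, and each $x$ is a limit of continuity points $x^\nu$ with $f(x^\nu)\to f(x)$.

We write $W_2$ for the quadratic Wasserstein distance and $D(\cdot\|\cdot)$ for relative entropy. Both $W_2^2$ and $D$ are jointly convex.

## 3. Averaged functions near a random point

Fix $\sigma>0$, and let
$$p(t):=\frac1{4\sigma\cosh^2(t/2\sigma)}$$
be the logistic density. It is log-concave, and $|(\log p)'|\le1/\sigma$. Let $\mu$ be the product measure on $\mathbb R^n$ with marginals $p$, and let $P_s$ be the diffusion semigroup with generator
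$$\mathcal L=\sum_i\big(\partial_i^2+(\log p)'(x_i)\,\partial_i\big).$$
It moves the coordinates independently, preserves $\mu$, and is self-adjoint on $L^2(\mu)$.

We use three published consequences of log-concavity. For points $x,y$, Borel sets $B$ and probability measures $\pi$,
$$P_s(y,B)^2\le e^{|x-y|^2/2s}\,P_s(x,B),\tag{3.1}$$
$$W_2(\pi P_s,\mu)\le W_2(\pi,\mu),\qquad W_2\big(\pi,P_s(x,\cdot)\big)^2\le4s\,D\big(\pi\,\|\,P_s(x,\cdot)\big).\tag{3.2}$$
The first is Wang's Harnack inequality [**21**]. The others are the Wasserstein contraction and the transport inequality implied by the local logarithmic Sobolev inequality [**3**, chapters 5 and 9]. We also use that $p$ satisfies a Poincaré inequality [**3**, chapter 4].

For $0<\lambda\le1$, let $\mathcal H$ be the Sobolev space on $\mathbb R$ with squared norm $\|h\|_p^2+\lambda\|h'\|_p^2$, where $\|\cdot\|_p$ denotes the norm of $L^2(p)$. Its Hilbert tensor power $\mathcal H^{\otimes n}$ has squared norm
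$$\|H\|_\lambda^2=\sum_{S\subset\{1,\dots,n\}}\lambda^{|S|}\,\|\partial_SH\|^2_{L^2(\mu)},\qquad\partial_S:=\prod_{i\in S}\partial_i .$$
Spaces of this type are familiar from high-dimensional integration, cf. Sloan and Woźniakowski [**19**]. Put
$$M_\rho H(x):=\sup_{|y-x|\le\rho}|H(y)| .$$

**3.1. Lemma.** *There is $K=K(\lambda,\sigma)$ such that for all $n$, all $\rho>0$ and all continuous $H\in\mathcal H^{\otimes n}$,*
$$\|M_\rho H\|_{L^2(\mu)}\le e^{K\rho^2}\|H\|_\lambda .$$

**Proof.** Let $w(a):=|a|e^{|a|/2\sigma}$, and for functions on the line set
$$\mathcal Mh(x):=\sup_{a\ne0}\frac1{w(a)}\Big|\int_x^{x+a}|h(t)|\,dt\Big| .$$
For $t$ between $x$ and $x+a$ one has $\sqrt{p(x)}\le e^{|a|/2\sigma}\sqrt{p(t)}$. So $\sqrt p\,\mathcal Mh$ is at most the larger of the two one-sided Hardy–Littlewood maximal functions of $\sqrt p\,h$. Each of these operators has norm at most $2$ on $L^2(\mathbb R)$, whence $\|\mathcal Mh\|_p^2\le8\|h\|_p^2$. Let $\mathcal M_S$ denote the successive application of $\mathcal M$ in the variables of $S$.

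Suppose first that $H$ is smooth with compact support. Write the translation by $a$ as the product over $i$ of the identity plus a difference in the $i$-th variable, and expand. The mixed difference indexed by $S$ is the integral of $\partial_SH$ over a box with sides $a_i$, $i\in S$. Hence
$$|H(x+a)|\le\sum_S\prod_{i\in S}w(a_i)\;\mathcal M_S|\partial_SH|(x).$$
By the Cauchy–Schwarz inequality,
$$|H(x+a)|^2\le\prod_{i=1}^n\Big(1+\frac{8w(a_i)^2}\lambda\Big)\sum_S\Big(\frac\lambda8\Big)^{|S|}\big(\mathcal M_S|\partial_SH|(x)\big)^2 .$$
Choose $K$ so that $\log(1+8w(t)^2/\lambda)\le2Kt^2$ for all real $t$. The product is then at most $e^{2K|a|^2}$. The sum does not depend on $a$, and its $\mu$-integral is at most $\|H\|_\lambda^2$.

For general $H$, take smooth compactly supported $H_j\to H$ in norm and almost everywhere. Since $H$ is continuous, $M_\rho H\le\liminf M_\rho H_j$, and Fatou's lemma applies. □

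For the rest of this section, assume that
$$\operatorname{supp}\varphi\subset[-b,b],\qquad t\hat\varphi(t)\to0\quad\text{as }|t|\to\infty.\tag{3.3}$$
Let $X$ and $\zeta$ be independent with densities $p$ and $\varphi$, and let $q$ be the density of $X-\zeta$. Then $e^{-b/\sigma}\le q/p\le e^{b/\sigma}$. The operator $Ag:=g\star\varphi$ is a conditional expectation. It is therefore a contraction from $L^2(q)$ to $L^2(p)$ that preserves constants and means.

**3.2. Lemma.** *Under (3.3), there are $\lambda\in(0,1]$, $\kappa<1$ and a function $\delta_0(s)\to0$ as $s\downarrow0$, such that for all $g\in L^2(q)$ of mean zero,*
$$\|Ag\|_{\mathcal H}\le\kappa\|g\|_q,\qquad\|(I-P_s)Ag\|_{\mathcal H}\le\delta_0(s)\|g\|_q .$$
*If $\hat\varphi(t)=O(|t|^{-1-\alpha})$ with $0<\alpha\le1$, then $\delta_0(s)=O(s^{\alpha/4})$.*

**Proof.** Constants $c,C$ depend only on $\varphi$ and $\sigma$. For an integrable $\chi$ supported in $[-b-1,b+1]$ and $j=0,1,2$,
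$$\|(g\star\chi)^{(j)}\|_p\le C\,\sup_t|t^j\hat\chi(t)|\;\|g\|_q.\tag{3.4}$$
Indeed, on $[l,l+1]$ the convolution involves only the restriction of $g$ to $[l-b-2,l+b+3]$, where $p$ and $q$ are comparable to $p(l)$. Apply Plancherel's theorem to this restriction, multiply by $p(l)$, and sum over the integers $l$. In particular $\|(Ag)'\|_p\le C\|g\|_q$.

We next show that $A$ is a strict contraction on functions of mean zero. With $\zeta'$ an independent copy of $\zeta$,
$$\|g\|_q^2-\|Ag\|_p^2=\tfrac12E\big(g(X-\zeta)-g(X-\zeta')\big)^2 .$$
By (3.3), $\varphi\in L^2(\mathbb R)$, so its autocorrelation is continuous and positive at $0$. Thus for some $h>0$ the right side is at least $c\,\mathcal E(g)$, where
$$\mathcal E(g):=\iint_{|u-v|\le h}\big(g(u)-g(v)\big)^2p(u)\,du\,dv .$$
Let $\bar g$ be the convolution of $g$ with a smooth probability density supported in $[-h,h]$. This density has integral one and its derivative has integral zero, so $\|g-\bar g\|_p^2+\|\bar g'\|_p^2\le C\mathcal E(g)$. The Poincaré inequality for $\bar g$ gives
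$$\|g\|_q^2=\min_{m\in\mathbb R}\|g-m\|_q^2\le C\min_{m\in\mathbb R}\|g-m\|_p^2\le C\mathcal E(g).$$
Hence $\|Ag\|_p^2\le(1-c)\|g\|_q^2$. The first assertion follows for $\lambda$ small enough.

For the second, fix a smooth probability density $\chi$ supported in $[-1,1]$. For $0<u\le1$, split $\varphi=\varphi_1+\varphi_2$ with $\varphi_1:=\varphi\star u^{-1}\chi(\cdot/u)$. By (3.3),
$$\omega(u):=\sup_t\,(1+|t|)\,|\hat\varphi(t)|\,|1-\hat\chi(ut)|\to0\quad\text{as }u\downarrow0 .$$
From (3.4) and the boundedness of $(\log p)'$,
$$\|g\star\varphi_2\|_{\mathcal H}\le C\omega(u)\|g\|_q,\qquad\|\mathcal L(g\star\varphi_1)\|_p\le Cu^{-1}\|g\|_q .$$
The squared norm of $\mathcal H$ is the quadratic form of $I-\lambda\mathcal L$. By the spectral theorem, $P_s$ and $I-P_s$ are therefore contractions of $\mathcal H$. Moreover $(1+\lambda z)(1-e^{-sz})^2\le2sz^2$ for $z\ge0$ and $s\le1$. Consequently
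$$\|(I-P_s)Ag\|_{\mathcal H}\le C\big(\omega(u)+\sqrt s/u\big)\|g\|_q .$$
Take $u=s^{1/4}$. Under the stronger decay assumption, $\omega(u)=O(u^\alpha)$. □

**3.3. Theorem.** *Under (3.3), there are $K$ and a function $\delta(s)\to0$ as $s\downarrow0$, both depending only on $\varphi$ and $\sigma$, such that*
$$\|M_\rho(f_1-P_sf_1)\|_{L^2(\mu)}\le e^{K\rho^2}\delta(s)$$
*for all $n$, all $\rho>0$ and all Borel $f:\mathbb R^n\to[0,1]$. One can take $\delta=\delta_0/(1-\kappa)$.*

**Proof.** One has $f_1-P_sf_1=\big(A^{\otimes n}-(P_sA)^{\otimes n}\big)f$, and this function is continuous. Split $L^2(q)$ and $\mathcal H$ orthogonally into constants and functions of mean zero. Both $A$ and $P_sA$ respect the splitting and fix the constants. Their tensor powers are thus block diagonal, with one block for each set $S$ of variables in which the mean-zero part is taken.

On mean-zero functions, both operators have norm at most $\kappa$, and their difference has norm at most $\delta_0(s)$. By telescoping, the difference of the two blocks indexed by $S$ has norm at most
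$$|S|\,\kappa^{|S|-1}\delta_0(s)\le\delta_0(s)/(1-\kappa).$$
Since $f$ has norm at most one in $L^2(q)^{\otimes n}$, lemma 3.1 completes the proof. □

The block argument is the one behind Witsenhausen's tensorization of maximal correlation [**22**]. Bounds on $|\xi||\hat\psi(\xi)|$ were used by Bourgain [**5**] to obtain dimension-free maximal inequalities over dilations. Here the supremum is over translations.

## 4. Compactly supported mollifiers

**4.1. Theorem.** *For a compactly supported probability density $\varphi$, the following are equivalent:*

(i) $t\hat\varphi(t)\to0$ *as* $|t|\to\infty$;

(ii) $\sup_nN_\varphi(n,R,\varepsilon)<\infty$ *for all $R>0$ and all $\varepsilon$;*

(iii) $\sup_nN_\varphi(n,R,\varepsilon)<\infty$ *for some $R>0$ and all $\varepsilon$.*

This follows from propositions 4.3 and 4.4. The method behind the first of them is a plain evolution strategy, cf. [**4**]. We state it for $\theta_0=1$ and a reference point at the origin. Any other scale and reference point reduce to these by a change of variables.

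**4.2. Method.** Choose $\sigma,s>0$ and integers $J,m,T$. Draw $x^0$ from $\mu$. Given $x^\nu$, draw $J$ independent points from $P_s(x^\nu,\cdot)$. Estimate $f_1$ at each of them by a mean of $m$ evaluations, and let $x^{\nu+1}$ be the point with the lowest estimate. Return $x=x^\nu$, with $\nu$ uniform on $\{0,\dots,T-1\}$. □

**4.3. Proposition.** *Assume (3.3). For all $R,\varepsilon,\sigma>0$ there are $s,J,m,T$, independent of $n$ and $f$, for which method 4.2 achieves*
$$E\operatorname{gap}_R(x,1)\le\varepsilon,\qquad Ef_1(x)\le Ef_1(x^0)+\varepsilon .$$
*If $\hat\varphi(t)=O(|t|^{-1-\alpha})$ for some $\alpha>0$, the budget is at most $\exp\exp(C\varepsilon^{-4})$, with $C=C(\varphi,R,\sigma)$.*

**Proof.** Put $T=\lceil2/\varepsilon\rceil$, $\eta=\varepsilon/(10T)$ and $\rho=R+2RT/\sqrt\eta$. Choose $s$ so small that
$$e^{K\rho^2}\delta(s)\le\eta,\qquad2s\log(8\eta^{-3})\le R^2 .$$
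Then put $J=\lceil4\eta^{-3}e^{R^2/2s}\rceil$ and $m=\lceil J/\eta^2\rceil$. Note that $4s\log J\le4R^2$. Write $H=f_1-P_sf_1$.

*One step.* Condition on $x^\nu$, and let $y$ minimize $f_1$ over the ball of radius $R$ around $x^\nu$. By Markov's inequality, the set $B=\{f_1\le P_sf_1(y)+\eta\}$ satisfies $P_s(y,B)\ge\eta/2$. By (3.1),
$$P_s(x^\nu,B)\ge\tfrac14\eta^2e^{-R^2/2s}.$$
So all $J$ points miss $B$ with probability at most $e^{-1/\eta}\le\eta$. The largest of the $J$ estimation errors has expectation at most $\sqrt{J/4m}\le\eta/2$. Therefore
$$E[f_1(x^{\nu+1})\mid x^\nu]\le P_sf_1(y)+3\eta\le f_1(x^\nu)-\operatorname{gap}_R(x^\nu,1)+M_RH(x^\nu)+3\eta .$$

*The iterates stay near typical points.* Let $\mu_\nu$ be the law of $x^\nu$. The conditional law of $x^{\nu+1}$ has density at most $J$ with respect to $P_s(x^\nu,\cdot)$. By (3.2) and convexity,
$$W_2(\mu_{\nu+1},\mu)\le\sqrt{4s\log J}+W_2(\mu_\nu P_s,\mu)\le2R+W_2(\mu_\nu,\mu).$$
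Thus $W_2(\mu_\nu,\mu)\le2RT$ for $\nu\le T$, however small $s$ is. We can couple $x^\nu$ with a point of law $\mu$ so that their distance exceeds $2RT/\sqrt\eta$ with probability at most $\eta$. Since $|H|\le1$, theorem 3.3 gives
$$E\,M_RH(x^\nu)\le\eta+\|M_\rho H\|_{L^2(\mu)}\le2\eta .$$

*Summation.* We have obtained
$$Ef_1(x^{\nu+1})\le Ef_1(x^\nu)-E\operatorname{gap}_R(x^\nu,1)+5\eta .$$
The expected gap of the output is therefore at most $1/T+5\eta\le\varepsilon$. Its expected value exceeds $Ef_1(x^0)$ by at most $5\eta T\le\varepsilon$.

The budget is $TJm$. Under power decay of $\hat\varphi$ one can take $1/s=\exp(C\varepsilon^{-4})$, because $\rho^2=O(\varepsilon^{-4})$. □

**4.4. Proposition.** *Suppose $t\hat\varphi(t)$ does not tend to $0$. For every $R>0$ there is $\varepsilon>0$ such that $N_\varphi(n,R,\varepsilon)>n/8$ for infinitely many $n$. For the Steklov density $\varphi=\mathbb 1_{[-1/2,1/2]}$ this holds for all large $n$.*

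**Proof.** There are $c_0>0$ and a sequence $t\to\infty$ along which $\hat\varphi(t)=\alpha e^{i\beta}$ with $\alpha\ge c_0/t$. By the Riemann–Lebesgue lemma, $\alpha\to0$. Let $\kappa=c_0R/\pi$ and $n=\lfloor\kappa^2/\alpha^2\rfloor$. Then
$$n\to\infty,\qquad\alpha\sqrt n\to\kappa,\qquad\pi\sqrt n/t\le R.\tag{4.1}$$
In the Steklov case, start instead from any $n$, and let $t$ be the least odd multiple of $\pi$ with $t\ge\pi\sqrt n/R$. Then $\alpha=2/t$, and (4.1) holds with $\kappa=2R/\pi$.

Draw $y$ uniformly from $[0,2\pi/t]^n$, and let $f$ be the indicator of
$$\Big\{z\ \Big|\ \sum_i\cos\big(t(z_i-y_i)-\beta\big)<0\Big\}.$$
The sum has no local maximum at level $0$, so $f$ is strongly lower semicontinuous.

The variables $\cos(t(x_i-Z_i-y_i)-\beta)$ are independent and bounded. Their means are $\alpha\cos t(x_i-y_i)$. Their variances tend to $1/2$ uniformly, because $\hat\varphi(2t)\to0$. Let $\Phi$ be the normal distribution function. By the Berry–Esseen theorem, uniformly in $x$ and $y$,
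$$f_1(x)=\Phi\big(-\sqrt2\,\kappa\,m(x)\big)+o(1),\qquad m(x):=\frac1n\sum_i\cos t(x_i-y_i).$$
By (4.1), every $x$ is within distance $R$ of a point where $m=1$. Hence, for some $c=c(\kappa)>0$,
$$\operatorname{gap}_R(x,1)\ge c\,\big(1-m(x)\big)-o(1).$$

A deterministic method with budget $N\le n/8$ receives binary answers. Its output lies in a set of at most $2^N$ points that does not depend on $y$. At each of these points, $m$ is a mean of $n$ independent centered variables in $[-1,1]$. Hoeffding's lemma yields
$$E\,m(x)\le\sqrt{2N\log2/n}<\tfrac12 .$$
So the expected gap exceeds $c/3$ when $n$ is large. □

**4.5. Remark.** Every compactly supported density that is absolutely continuous on $\mathbb R$ satisfies (i), by the Riemann–Lebesgue lemma applied to $\varphi'$. This covers smooth bumps, the kernel of [**15**], and the triangular kernel obtained from two Steklov averagings. In [**10**] the second averaging serves to make $f_\theta$ differentiable. Theorem 4.1 shows that it also removes the dimension from the cost of local minimization. □

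The bound in proposition 4.3 is very large, and we do not claim that it is sharp. It cannot, however, be made polynomial.

**4.6. Theorem.** *Let $\varphi$ be any compactly supported probability density, and let $R>0$. For every integer $j\ge2$ there is $c_j>0$ such that, for all small $\varepsilon$,*
$$\sup_nN_\varphi(n,R,\varepsilon)\ge\sup_nN_\varphi^*(n,R,\varepsilon)\ge c_j\,\varepsilon^{-j}.$$

**Proof.** Let $\zeta=-Z$, with $|\zeta_i|\le b$, and let $b^*$ be the essential supremum of $\zeta_1$. Put $\rho=R/2$, so that $R\theta\ge\rho$ for $\theta\in[1/2,1]$. Define
$$L=8(b+\rho),\qquad\omega=\frac{2\pi}L,\qquad a=\frac\rho{2\sqrt j},\qquad\beta=\tfrac18\,\mathbf P[\zeta_1\ge b^*-a/2]^j>0 .$$
For each set $S$ of $j$ coordinates, let $B_S$ be the $L$-periodic extension of the polytope
$$\{z\in[-L/4,L/4]^n\mid z_i\ge z_l+a/2\ \text{ for all }i\in S,\ l\notin S\}.$$
These sets are pairwise disjoint. Consider
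$$f^0(z)=\frac34-\frac\beta n\sum_i\cos\omega z_i,\qquad f^S=f^0-\tfrac12\mathbb 1_{B_S}.$$
All these functions are strongly lower semicontinuous, with values in $[0,1]$. Since $\omega b\le\pi/4$,
$$f^0_\theta(x)=\frac34-\frac{\beta\kappa_\theta}n\sum_i\cos\omega(x_i-c_\theta),\qquad\kappa_\theta\in[\tfrac12,1],\quad|c_\theta|\le b .$$

We claim that for all $x$, all $\theta\in[1/2,1]$ and all $S$,
$$\min_{|y-x|\le\rho}f_\theta^S(y)\le f_\theta^0(x)-\frac cn,\qquad c:=\frac{\beta\rho^2}{L^2}.\tag{4.2}$$
By periodicity we may assume that $u_i:=x_i-c_\theta\in[-L/2,L/2]$.

Suppose $|u|\ge\rho/2$. If some $|u_i|\ge\rho/2$, move that coordinate by $\rho/2$ toward $0$. Otherwise, set to zero a group of coordinates whose squares add up to a number in $[\rho^2/4,\rho^2/2]$. Now $\cos(v-h)-\cos v\ge1-\cos h\ge2h^2/\pi^2$ for $0\le h\le v\le\pi$. So in both cases the sum of cosines increases by at least $2\rho^2/L^2$. As $f^S\le f^0$, (4.2) follows.

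Suppose $|u|<\rho/2$. Take $y_i=c_\theta+a$ for $i\in S$, and $y_i=c_\theta$ otherwise. Then $|y-x|\le\rho$. Moreover $y+\theta\zeta\in B_S$ as soon as $\zeta_i\ge b^*-a/2$ for all $i\in S$, an event of probability $8\beta$. Hence $f^S_\theta(y)\le f_\theta^0(x)+2\beta-4\beta$, which gives (4.2) again.

Now run a deterministic method with budget $N\le\frac12\binom nj$ on $f^0$, and let $(x,\theta)$ be its output. For at least half of the sets $S$, no evaluation falls in $B_S$, and the output on $f^S$ is the same. For these $S$, by (4.2), the gap is at least
$$\frac cn-\tfrac12\,\mathbf P[x+\theta\zeta\in B_S].$$
The probabilities add up to at most one. For uniformly random $S$, the expected gap is therefore at least
$$\frac c{2n}-\frac12\binom nj^{-1}>\frac c{4n}$$
when $n$ is large. Take $n=\lfloor c/(4\varepsilon)\rfloor$. □

## 5. The gaussian mollifier

Gaussian averaging appears in [**10**, remark 3.14] as a variant of the compactly supported theory. For local minimization it behaves much better. In this section $\varphi=\gamma$ is the standard normal density, $\gamma$ also denotes the standard gaussian measure on $\mathbb R^n$, and $c,C$ are absolute constants.

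**5.1. Theorem.** *Let $R\ge1$. For every $n$,*
$$N_\gamma^*(n,R,\varepsilon)\le Ce^{16R^2}\varepsilon^{-4},\qquad N_\gamma(n,R,\varepsilon)\le Ce^{24R^2}\varepsilon^{-6}.$$
*Given any $\bar x\in\mathbb R^n$, the two methods can be made to satisfy, respectively,*
$$Ef_\theta(x)\le f_{\theta_0}(\bar x)+\varepsilon,\qquad Ef_{\theta_0}(x)\le f_{\sqrt2\,\theta_0}(\bar x)+\varepsilon .$$
*Conversely, $N^*_\gamma(n,R,\varepsilon)\ge c\,\varepsilon^{-4}$ whenever $\varepsilon\le1/80$ and $n\ge(80\varepsilon)^{-2}$.*

The upper bounds rest on a single step that does almost as well as the best point of the whole ball. The step combines several known devices:

* a gaussian move is offset by a decrease of the scale, as in the martingale used by Eldan [**9**];
* the function is restricted to random gaussian directions, cf. Ghazi, Kamath and Raghavendra [**11**];
* one sample is reweighted to serve many points, cf. Bubeck et al. [**6**];
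* estimates are medians of means [**16**].

An extrapolation in the variance brings the bias down to order $1/k$ with $k$ directions. This is what yields the optimal exponent.

**5.2. Proposition.** *Let $R\ge1$, let $k\ge m\ge1$ be integers with $k\ge8R^2$, and put $r=R\sqrt{2/k}\le1/2$. Given $(x,\theta)$, at most $8km^2$ evaluations produce a random vector $Y$ whose density with respect to $\gamma$ is at most $2^k$, and such that $v:=f_{\theta\sqrt{1-r^2}}(x+\theta rY)$ satisfies*
$$Ev\le f_\theta(x)-\operatorname{gap}_R(x,\theta)+\frac{Ce^{4R^2}}m,\qquad Ev\le f_\theta(x)+\frac1{m^2}.\tag{5.1}$$

**Proof.** Let $g(z)=f(x+\theta z)$, with Hermite expansion $g=\sum_\ell g_\ell$. Each $g_\ell$ has norm at most one in $L^2(\gamma)$. For $0\le t<1$ and $W$ of law $\gamma$,
$$U_tg(z):=E\,g\big(tz+\sqrt{1-t^2}\,W\big)=\sum_\ell t^\ell g_\ell(z).$$
Draw independent vectors $Z^1,\dots,Z^k$ from $\gamma$. For $\xi\in\{\pm1\}^k$ set
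$$Y_\xi:=k^{-1/2}\sum_i\xi_iZ^i,\qquad G_t(\xi):=U_tg(Y_\xi).$$
Each $Y_\xi$ has law $\gamma$. The output will be $Y=Y_\tau$ for some sign vector $\tau$. This gives the density bound, and $v=G_r(\tau)$.

*Step 1: a good sign vector exists.* Let $u$ be a unit vector and $0\le a\le R$. Put $\tau_i=e_i\operatorname{sgn}\langle u,Z^i\rangle$, where the $e_i$ are further independent signs with mean $a\sqrt\pi/(2R)$. Then $V:=r\langle u,Y_\tau\rangle$ has mean $a$ and variance at most $r^2$. The component of $Y_\tau$ orthogonal to $u$ is standard gaussian and independent of $V$.

Let $\bar g(s)$ be the gaussian average of $g$ over $su+u^\perp$. Let $h(s)=E\,\bar g(s+\sqrt{1-r^2}\,w)$, with $w$ standard normal. Then
$$E\,G_r(\tau)=E\,h(V),\qquad f_\theta(x+\theta au)=E\,h(a+rw).$$
Since $0\le\bar g\le1$, one has $|h''|\le E|w^2-1|/(2(1-r^2))\le1$. Both quantities are thus within $r^2/2$ of $h(a)$. Optimizing over $a$ and $u$,
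$$E\min_\tau G_r(\tau)\le f_\theta(x)-\operatorname{gap}_R(x,\theta)+r^2.\tag{5.2}$$

*Step 2: a surrogate for $G_r$.* Let $Q_\ell(\xi)=g_\ell(Y_\xi)$. Let $\hat Q_\ell(S)$ be its Walsh coefficients, and $Q_{\ell,j}$ its Walsh component of degree $j$. The vectors $Y_\xi$ and $Y_{\xi'}$ have correlation $\langle\xi,\xi'\rangle/k$, so
$$E\,Q_\ell(\xi)Q_\ell(\xi')=\|g_\ell\|^2\big(\langle\xi,\xi'\rangle/k\big)^\ell .$$
Expanding the power gives $E\,\hat Q_\ell(S)^2=\|g_\ell\|^2\pi_\ell(S)$. Here $\pi_\ell(S)$ is the probability that, in a uniformly random word of length $\ell$ over $k$ letters, $S$ is the set of letters occurring an odd number of times.

In particular, $Q_{\ell,j}=0$ almost surely unless $\ell=j+2i$ for an integer $i\ge0$. A word that contributes to $Q_{j+2i,j}$ has at most $j+i$ distinct letters. If $i\ge2$, at least two of its positions therefore repeat an earlier letter. This has probability at most $\binom\ell2(\ell/k)^2\le\ell^4/k^2$. By the Cauchy–Schwarz inequality over the $\binom kj$ sets $S$,
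$$E\max_\xi|Q_{j+2i,j}(\xi)|\le\frac{k^{j/2}}{\sqrt{j!}}\cdot\frac{(j+2i)^2}k\qquad(i\ge2).\tag{5.3}$$

For $0<t<1$ define
$$H_t(\tau):=2^{-k}\sum_\xi G_t(\xi)\prod_{l=1}^k\Big(1+\frac rt\tau_l\xi_l\Big)=\sum_{i\ge0}t^{2i}\sum_jr^jQ_{j+2i,j}(\tau).$$
The equality holds because the kernel multiplies the Walsh component of degree $j$ by $(r/t)^j$. Note that $H_r=G_r$. We extrapolate linearly in $t^2$ from $t^2=1/4$ and $t^2=1/2$:
$$\tilde G:=(2-4r^2)\,H_{1/2}+(4r^2-1)\,H_{1/\sqrt2}.$$
In $\tilde G-G_r$ the terms $i=0$ and $i=1$ cancel. The coefficient of each term $i\ge2$ is at most $2^{1-i}$ in absolute value. By (5.3),
$$E\max_\tau|\tilde G-G_r|\le\frac2k\sum_{i\ge2}2^{-i}\sum_{j\ge0}(j+2i)^2\frac{(\sqrt2R)^j}{\sqrt{j!}}\le\frac{Ce^{2R^2}}k.\tag{5.4}$$
The last step uses $j+2i\le2i(j+1)$, and the Cauchy–Schwarz inequality against $\sum_j(4R^2)^j/j!$.

*Step 3: estimating the surrogate at all $2^k$ points.* Condition on $Z^1,\dots,Z^k$, and let $t\in\{1/2,1/\sqrt2\}$. Draw $\xi$ uniformly and $W$ from $\gamma$. One evaluation gives, simultaneously for all $\tau$, the unbiased estimate
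$$g\big(tY_\xi+\sqrt{1-t^2}\,W\big)\prod_l\Big(1+\frac rt\tau_l\xi_l\Big)$$
of $H_t(\tau)$. Its second moment is at most $(1+4r^2)^k\le e^{8R^2}$.

Form $2k+1$ independent means of $m^2$ such estimates each, and take their median for every $\tau$. Let $z\ge3$. A given mean errs by more than $ze^{4R^2}/m$ with probability at most $z^{-2}$. So the probability that some median errs by that much is at most
$$2^k\,2^{2k+1}z^{-2(k+1)}\le(8/z^2)^{k+1}\le8/z^2 .$$
The expected maximal error is thus at most $6e^{4R^2}/m$. This step uses at most $6km^2$ evaluations.

Let $\tau^*$ minimize the resulting estimate of $\tilde G$. By (5.2) and (5.4),
$$E\,G_r(\tau^*)\le f_\theta(x)-\operatorname{gap}_R(x,\theta)+Ce^{4R^2}/m .$$

*Step 4: a safeguard.* The fixed vector $\tau^0=(1,\dots,1)$ satisfies $E\,G_r(\tau^0)=f_\theta(x)$. Estimate $\Delta=G_r(\tau^*)-G_r(\tau^0)$ with $km^2$ fresh evaluations for each term. The error $e$ satisfies $Ee^2\le1/(2km^2)$. Return $\tau^*$ if the estimate is at most $-1/m$, and $\tau^0$ otherwise. Then
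$$v\le G_r(\tau^*)+\frac1m+|e|,\qquad v\le G_r(\tau^0)+\Big(|e|-\frac1m\Big)_+\le G_r(\tau^0)+\frac{me^2}4 .$$
Taking expectations gives (5.1). □

The step lowers the scale slightly. The next lemma bounds the cost of restoring it.

**5.3. Lemma.** *Let $g:\mathbb R^n\to[0,1]$ be Borel, and let the law of $X$ be at $W_2$-distance at most $d$ from $\gamma$. For $0<t\le0.8$,*
$$\Big|\,t\,\frac{\partial}{\partial t}E\,U_tg(X)\Big|\le9d .$$

**Proof.** Let $a=\sqrt{0.9}$, $b=\sqrt{0.1}$, $s=t/0.9$ and $h=U_sg$. Then $|\nabla h|\le s/(2\sqrt{1-s^2})\le1$. With $W,W'$ independent standard gaussian vectors, independent of $X$, put
$$V=aX+bW,\qquad B=aV+bW',\qquad B'=aW'-bV .$$
Then $E\,U_tg(X)=E\,h(B)$, and $s\,\partial_sU_sg(z)=\langle z,\nabla h(z)\rangle-\Delta h(z)$. Integrating by parts in $W'$,
$$t\,\frac{\partial}{\partial t}E\,U_tg(X)=E\langle\nabla h(B),\,B-W'/b\rangle=-3\,E\langle\nabla h(B),B'\rangle .$$

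The pair $(B,B')$ is a rotation of $(V,W')$. Its entropy relative to $\gamma\otimes\gamma$ therefore equals that of $V$ relative to $\gamma$. Coupling $X$ with a standard gaussian vector and using convexity, this entropy is at most $a^2d^2/(2b^2)=9d^2/2$.

For real $z$, the function $\exp\big(z\langle\nabla h(y),y'\rangle\big)$ has integral at most $e^{z^2/2}$ under $\gamma\otimes\gamma$. The variational inequality for entropy gives
$$z\,E\langle\nabla h(B),B'\rangle\le\frac{9d^2}2+\frac{z^2}2 .$$
Hence $|E\langle\nabla h(B),B'\rangle|\le3d$. □

**Proof of theorem 5.1.** We may take $\theta_0=1$ and $\bar x=0$. In both methods, $m=\lceil Ce^{4R^2}/\varepsilon\rceil$ with $C$ large. The vector $Y^\nu$ is supplied by proposition 5.2 at the current point and scale. The output is the iterate with an index drawn uniformly from $\{0,\dots,T-1\}$.

*Decreasing scale.* Let $k=m$, $T=\lfloor m/(4R^2)\rfloor$ and $x^0=0$. Put
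$$x^{\nu+1}=x^\nu+\theta_\nu rY^\nu,\qquad\theta_{\nu+1}=\theta_\nu\sqrt{1-r^2}.$$
Since $Tr^2\le1/2$, all scales lie in $[1/2,1]$. Summing the first inequality of (5.1) bounds the expected gap by $1/T+Ce^{4R^2}/m\le\varepsilon$. The second bounds the expected increase in value by $T/m^2\le\varepsilon$. The budget is $8Tm^3\le2m^4$.

*Prescribed scale.* Let $k=m^3$ and $T=m$. Draw $x^0$ from $\gamma$, apply proposition 5.2 always at scale $1$, and put
$$x^{\nu+1}=\frac{x^\nu+rY^\nu}{\sqrt{1+r^2}} .$$
Let $d_\nu$ be the $W_2$-distance from the law of $x^\nu$ to $\gamma$. If $Y^\nu$ were an independent standard gaussian vector, the step would not increase this distance. Talagrand's inequality $W_2(\pi,\gamma)^2\le2D(\pi\|\gamma)$ [**20**] shows that the conditional law of $Y^\nu$ is within $\sqrt{2k}$ of $\gamma$. Hence $d_{\nu+1}\le d_\nu+r\sqrt{2k}=d_\nu+2R$, and $d_\nu\le2Rm$ for $\nu\le T$.

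Let $g(z)=f(\sqrt2z)$, $t_0=1/\sqrt2$ and $t_1=\sqrt{(1+r^2)/2}<0.8$. Then
$$f_1(x^{\nu+1})=U_{t_0}g(x^{\nu+1}),\qquad f_{\sqrt{1-r^2}}(x^\nu+rY^\nu)=U_{t_1}g(x^{\nu+1}).$$
By lemma 5.3, the expectations of these two quantities differ by at most
$$9d_{\nu+1}\log(t_1/t_0)\le\tfrac92\,r^2d_{\nu+1}\le18R^3/m^2 .$$
Summing (5.1) as before, the expected gap is at most $1/m+Ce^{4R^2}/m+18R^3/m^2\le\varepsilon$. The expected value exceeds $Ef_1(x^0)=f_{\sqrt2}(0)$ by at most $(1+18R^3)/m\le\varepsilon$. The budget is $8m^6$.

*Lower bound.* We use Assouad's coordinatewise testing argument, as Duchi et al. [**8**] do for convex problems. Since idle variables can be added, it suffices to treat $n=\lfloor(80\varepsilon)^{-2}\rfloor$. Draw $\tau$ uniformly from $\{0,1\}^n$, and let
$$h(z)=\frac12+\frac1{4n}\sum_i\cos\Big(z_i-\frac\pi2\tau_i\Big)\in\Big[\frac14,\frac34\Big].$$
Averaging at scale $\theta\le1$ multiplies the sum by $e^{-\theta^2/2}\ge0.6$. Put $s_i=\sin(x_i-\pi\tau_i/2)$. The move from $x$ to $x+s/(2\sqrt n)$ has length at most $1/2\le R\theta$. By Taylor's formula it lowers the sum of cosines by at least $3|s|^2/(8\sqrt n)$. Thus, for the function $h$,
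$$\operatorname{gap}_R(x,\theta)\ge\frac{|s|^2}{18\,n^{3/2}}.\tag{5.5}$$

We now replace $h$ by a function with values $0$ and $1$. Cut the torus $(\mathbb R/2\pi\mathbb Z)^n$ into $l^n$ equal cubes. In each, take the concentric closed cube whose side is smaller by the factor $1-1/l$. On every inner cube let $f$ equal an independent Bernoulli variable, whose mean is the value of $h$ at the center. Elsewhere let $f=1$. The periodic function $f$ is strongly lower semicontinuous.

Each Fourier coefficient of $f-h$ is bounded by one, and tends to $0$ in mean square as $l\to\infty$. Averaging at a scale $\theta\ge1/2$ multiplies the coefficient of index $\xi\in\mathbb Z^n$ by at most $e^{-|\xi|^2/8}$. By dominated convergence,
$$E\sup_{x,\ \theta\ge1/2}|f_\theta(x)-h_\theta(x)|\to0\quad\text{as }l\to\infty.\tag{5.6}$$

Consider a deterministic method with budget $N\le3n^2/4$. Each evaluation reveals at most one new Bernoulli variable. Changing $\tau_i$ changes its mean by at most $\sqrt2/(4n)$, which contributes at most $2/(3n^2)$ to the relative entropy. By the chain rule and Pinsker's inequality, the two laws of the output are at total variation distance at most $1/2$.

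For each $x$, the two possible values of $s_i^2$ add up to one. It follows that $Es_i^2\ge1/4$ for every $i$. By (5.5), the expected gap for $h$ is at least $1/(72\sqrt n)$. By (5.6), for large $l$ the expected gap for $f$ exceeds $1/(80\sqrt n)\ge\varepsilon$. Hence $N_\gamma^*>3n^2/4\ge c\,\varepsilon^{-4}$. □

**5.4. Remark.** The gap controls stationarity. One has $|\nabla f_\theta|\le1/\theta$ and $\|\nabla^2f_\theta\|\le1/\theta^2$, so the trial point $x-\theta^2\nabla f_\theta(x)$ gives
$$\theta^2|\nabla f_\theta(x)|^2\le2\operatorname{gap}_R(x,\theta)\qquad(R\ge1).$$
Apply theorem 5.1 at prescribed scales $\theta_\nu\downarrow0$, with $\sum\varepsilon_\nu/\theta_\nu^2<\infty$. Almost surely, every cluster point $x^*$ of the outputs then satisfies $0\in\partial_\psi f(x^*)$, where $\partial_\psi$ is the mollifier subgradient set of [**10**] for this gaussian sequence. The number of evaluations at each stage is independent of $n$. □

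**5.5. Remark.** Step 3 minimizes over $2^k$ sign vectors, so the arithmetic is not polynomial in $1/\varepsilon$. The dimension enters it only through forming the points at which $f$ is evaluated and the iterates. At a prescribed scale, the optimal exponent lies between $4$ and $6$, and we have not determined it. □

**5.6. Example.** Method 4.2 and proposition 5.2 use the values of $f$ only through sample means and their second moments. All the upper bounds therefore remain valid when each evaluation is replaced by an independent unbiased observation in $[0,1]$.

Consider a probability function $f(x)=\mathbf P[\,g(x,\omega)\ge0\,]$, as in [**10**, example 5.6], with $g$ only assumed jointly measurable. One simulation, reporting whether the event occurred, is such an observation. For fixed $R\ge1$, $O(\varepsilon^{-4})$ simulations then yield a point $x$ and a scale $\theta\in[\theta_0/2,\theta_0]$ at which the gaussian average of $f$ has expected gap at most $\varepsilon$, whatever the number of design parameters. □
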